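\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Pp}{\Pi^{\perp}}

\begin{document}
\title[Sharp decay exponents for the targets]{Sharp decay exponents for the targets in Stackelberg-Nash null controllability of stochastic parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stochastic parabolic equation with two leaders and two strongly penalized followers. Oukdach, Boulite, Elgrou and Maniar require the followers' targets to be square integrable against a weight of order $e^{C/(T-t)}$, and ask whether this is necessary for null controllability. We show that the answer depends on the spatial regularity of the coefficients. Suppose that one follower acts and observes on a ball outside the region of the drift leader. If the coefficients are Gevrey of order $\sigma\ge1$ on this ball, the weight must grow at least like $\exp(c(T-t)^{-1/(2\sigma-1)})$. If on the ball the gradient terms vanish, the potential is $C^\mu$ with $\mu>1$ and the noise coefficient is $C^\nu$, it must grow at least like $(T-t)^{-p}$ for every $p<\min\{(\mu-1)/2,\,1+\nu/2\}$. Examples in which the followers act and observe on the whole domain show that none of these exponents can be increased. For each $0<\mu<1$ we also construct an adapted $C^\mu$ potential for which neither a weight nor a geometric condition is needed.
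\end{abstract}
\maketitle

\section{Introduction and the main results}

This paper asks how fast the followers' targets have to decay for a hierarchical null control problem to be solvable. Fix $T>0$, a bounded smooth domain $G\subset\R^N$ ($N\ge1$), and nonempty open subsets $\cO,\cO_1,\cO_2,\cO_{1,d},\cO_{2,d}$ of $G$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. We write $L^2_{\mathcal F}(0,T;X)$ for the square integrable, progressively measurable $X$-valued processes, and put
\begin{gather*}
\mathcal H_i=L^2_{\mathcal F}(0,T;L^2(\cO_i)),\qquad \mathcal H_{i,d}=L^2_{\mathcal F}(0,T;L^2(\cO_{i,d})),\\
\mathcal U=L^2_{\mathcal F}(0,T;L^2(\cO))\times L^2_{\mathcal F}(0,T;L^2(G)).
\end{gather*}
The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We let $A=-\Delta$ with Dirichlet conditions on $G$, and $\|f\|_j=\|A^{j/2}f\|$. The positive constants $C$ and $c$ may change from line to line.

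The state equation is
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=[a_1y+B_1\cdot\nabla y+u_1\one_{\cO}+v_1\one_{\cO_1}+v_2\one_{\cO_2}]\,dt\\
\hspace{2.2cm}+[a_2y+B_2\cdot\nabla y+u_2]\,dW(t)&\text{in }(0,T)\times G,\\
y=0&\text{on }(0,T)\times\partial G,\\
y(0)=y_0\in L^2(G).
\end{cases}
\end{equation}
The coefficients are bounded and progressively measurable. We always assume the parabolicity condition $|B_2|_\infty^2<2$. Given the leaders $(u_1,u_2)\in\mathcal U$ and targets $y_{i,d}\in\mathcal H_{i,d}$, the followers $v_i\in\mathcal H_i$ play a Nash equilibrium for
\[
J_i=\frac{\alpha_i}2\,\E\int_0^T\!\!\int_{\cO_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\beta_i}2\,\E\int_0^T\!\!\int_{\cO_i}|v_i|^2\,dx\,dt,\qquad i=1,2.
\]
Here $\alpha_i>0$. \emph{Throughout the paper $\beta_1$ and $\beta_2$ are sufficiently large}, depending on $G$, $T$, $\alpha_1$, $\alpha_2$ and the coefficients. The equilibrium then exists and is unique \cite[Proposition 2.1]{OBEM}.

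A \emph{weight} is a nondecreasing function $\rho:[0,T)\to(0,\infty)$. We call it \emph{admissible} if, for every $y_0\in L^2(G)$ and all targets with
\begin{equation}\label{decay}
\E\int_0^T\!\!\int_{\cO_{i,d}}\rho^2|y_{i,d}|^2\,dx\,dt<\infty,\qquad i=1,2,
\end{equation}
some leaders $(u_1,u_2)\in\mathcal U$, together with their Nash equilibrium, give $y(T)=0$ a.s.

The main theorem of Oukdach, Boulite, Elgrou and Maniar \cite{OBEM} states that a weight of order $e^{C/(T-t)}$ is admissible when $\cO_{1,d}=\cO_{2,d}$ and this set meets $\cO$. In \cite[Remark 1.2]{OBEM} they leave open whether \eqref{decay} is necessary. We determine how far the weight can be lowered within a given regularity class of coefficients.

We say that a coefficient $a$ is of class $\mathcal G^\sigma$ on an open set if $|\partial_x^\iota a|\le K^{|\iota|+1}(|\iota|!)^\sigma$ there for all multi-indices $\iota$, with $K$ independent of $(\omega,t)$. It is of class $C^\mu$ if its $C^\mu$ norm in $x$ is bounded independently of $(\omega,t)$. By $C^0$ we mean merely bounded. No regularity in time is required. Our first result consists of two lower bounds.

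\begin{thm}\label{thlow}
Assume that, for $i=1$ or $i=2$, there is an open ball
\begin{equation}\label{ball}
\cB\subset(\cO_i\cap\cO_{i,d})\setminus\overline{\cO},
\end{equation}
and let $\rho$ be an admissible weight.
\begin{enumerate}[(a)]
\item If $a_1,a_2,B_1,B_2$ are of class $\mathcal G^\sigma$ on $\cB$, with $\sigma\ge1$, then there is $c>0$ such that
\[
\rho(t)\ge\exp\big(c\,(T-t)^{-1/(2\sigma-1)}\big)\qquad\text{for $t$ close to $T$.}
\]
\item Suppose that on $\cB$ we have $B_1=B_2=0$, $a_1$ is of class $C^\mu$ and $a_2$ is of class $C^\nu$, with $\mu>1$ and $\nu\ge0$. Then, for every
\[
p<p_*:=\min\Big\{\frac{\mu-1}2,\ 1+\frac\nu2\Big\},
\]
we have $\rho(t)\ge(T-t)^{-p}$ for $t$ close to $T$.
\end{enumerate}
\end{thm}

The next two theorems show that these exponents are sharp. They refer to the configuration
\begin{equation}\label{global}
\cO_1=\cO_2=\cO_{1,d}=\cO_{2,d}=G.
\end{equation}
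It satisfies the geometric assumption of \cite{OBEM}, and it satisfies \eqref{ball} unless $\cO$ is dense in $G$.

\begin{thm}\label{thnoise}
Assume \eqref{global}, $a_1=0$ and $B_1=B_2=0$.
\begin{enumerate}[(a)]
\item For each $\sigma\ge1$ there are a deterministic $a_2$ of class $\mathcal G^\sigma$ on $G$ and $C>0$ such that $\exp(C(T-t)^{-1/(2\sigma-1)})$ is admissible.
\item For each $\nu>0$ there is a deterministic $a_2$ of class $C^\nu$ on $G$ such that $(T-t)^{-p}$ is admissible for every $p>1+\nu/2$.
\end{enumerate}
In both cases one may take $u_1=0$, and $a_2$ may be multiplied by any constant in $(0,1]$. If $G=(0,\pi)$, then $a_2$ can be chosen independent of time.
\end{thm}

\begin{thm}\label{thpot}
Let $a_2=0$, $B_1=B_2=0$ and $\mu>0$. If $\mu\ge2$, assume \eqref{global}. If $\mu<2$, the five open sets are arbitrary. There is an adapted potential $a_1$ of class $C^\mu$ on $G$ such that, for large $\beta_1,\beta_2$, the weight $(T-t)^{-p}$ is admissible for every $p\ge0$ with $p>(\mu-1)/2$. One may take $u_1=0$.

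In particular, for $0<\mu<1$, null controllability holds with this potential for all targets $y_{i,d}\in\mathcal H_{i,d}$.
\end{thm}

\begin{rmk}
\begin{enumerate}[1.]
\item Under \eqref{ball}, the question of \cite{OBEM} has the following answer. If the coefficients are analytic on $\cB$, decay is necessary and the order $e^{C/(T-t)}$ cannot be lowered. In the absence of gradient terms, some decay is necessary as soon as $a_1$ is $C^{1+\varepsilon}$ on $\cB$, whatever the bounded coefficient $a_2$. This is false for $C^{1-\varepsilon}$ potentials.
\item Here is an explicit case. Let $G=(0,\pi)$, assume \eqref{global}, and suppose that $\cO$ is not dense. Take $a_1=B_1=B_2=0$ and
\[
a_2(x)=\varepsilon\sum_{j\ge1}j^{-2}\,2^{-\nu j}\cos(2^{j+3}x),\qquad\nu>0.
\]
For $\varepsilon=0$, every admissible weight is at least $e^{c/(T-t)}$ near $T$. For $0<\varepsilon\le1$, the weight $(T-t)^{-p}$ is admissible if $p>1+\nu/2$ and is not admissible if $p<1+\nu/2$. This effect comes from the hierarchy. Without followers $a_2$ plays no role, since $a_2y$ can be included in $u_2$.
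\item Theorem \ref{thlow} needs some geometric condition. If $\cO_1\cup\cO_2\subset\cO$, then $u_1$ can cancel the followers. In that case $\rho=1$ is admissible whenever the equation without followers is null controllable.
\end{enumerate}
\end{rmk}

Weighted conditions on the targets go back to the deterministic work of Araruna, Fern\'andez-Cara and Santos \cite{AFS}, and their necessity is also raised in \cite{BMO}. Null controllability of stochastic parabolic equations with two controls is due to Tang and Zhang \cite{TZ}; see \cite{BBEM} for convection terms. The case $\sigma=1$ of Theorem \ref{thlow} is a counterpart, for random coefficients and in the presence of followers, of the bound $e^{c/T}$ for the cost of fast heat controls \cite{Gui,Mil04}. The main point here is that weaker weights become possible below analyticity, at rates that can be identified. We know of no earlier result of this kind.

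Spatial regularity has recently been found to matter in a different problem, namely control through the drift alone. L\"u and Wang \cite{LW} prove null controllability on the torus for analytic noise coefficients; see also \cite{HP}. Huang and Liu \cite{HL} give counterexamples in every Gevrey class of order larger than one. In that problem a loss of regularity can obstruct control. In our examples it helps.

The proofs use several classical devices: Ehrenpreis cutoffs with a truncated Picard series, the Dirichlet quotient from backward uniqueness theory \cite{BT}, Riccati decoupling of optimality systems \cite{Lions}, and the Lebeau--Robbiano splitting of time and frequency \cite{LR} in Miller's dual form \cite{Mil10}. In the last of these, we replace the usual spectral inequality by the fact that a function and its product with an oscillating coefficient cannot both have low frequency.

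Section \ref{sec2} reduces admissibility to an observability inequality and derives a test for it. Theorem \ref{thlow} is proved in Section \ref{sec3}, and Theorems \ref{thnoise} and \ref{thpot} in Section \ref{sec4}. Section \ref{sec5} lists what remains open.

\section{Nash equilibrium and duality}\label{sec2}

\subsection{The optimality system and its adjoint}
Write $\mathcal Lf=\Delta f+a_1f+B_1\cdot\nabla f$ and $\mathcal Sf=a_2f+B_2\cdot\nabla f$. All equations on $G$ carry Dirichlet conditions. By \cite[Section 2.2]{OBEM}, the Nash equilibrium is $v_i=-\beta_i^{-1}z^i|_{\cO_i}$, where
\[
dz^i=\big[-\mathcal L^*z^i-\mathcal S^*Z^i-\alpha_i(y-y_{i,d})\one_{\cO_{i,d}}\big]dt+Z^i\,dW,\qquad z^i(T)=0.
\]
We shall need the adjoint system with source terms:
\begin{equation}\label{adj}
\begin{cases}
d\phi=\big[-\mathcal L^*\phi-\mathcal S^*\Phi+\sum_{i}\alpha_i\one_{\cO_{i,d}}\psi^i+f\big]dt+\Phi\,dW,\\[2pt]
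d\psi^i=\big[\mathcal L\psi^i+\beta_i^{-1}\one_{\cO_i}\phi+f_i\big]dt+\big[\mathcal S\psi^i+g_i\big]dW,\\[2pt]
\phi(T)=\phi_T\in L^2_{\mathcal F_T}(\Omega;L^2(G)),\qquad\psi^i(0)=0,\qquad i=1,2.
\end{cases}
\end{equation}
We measure the sources by
\[
\cR=\E\int_0^T\Big(\|f\|_{-1}^2+\sum_i\big(\|f_i\|^2+\|g_i\|^2\big)\Big)dt,
\]
and call a solution \emph{homogeneous} if $\cR=0$.

Since $|B_2|_\infty^2<2$, each equation in \eqref{adj} is well posed in the variational sense and satisfies the usual energy estimate \cite{KR,DT}. For large $\beta_i$, the map $\phi\mapsto(\psi^1,\psi^2)\mapsto\phi$ is therefore a contraction of $L^2_{\mathcal F}(0,T;L^2(G))$. Thus \eqref{adj} has a unique solution, and
\begin{equation}\label{stab}
\E\int_0^T\Big(\|\phi\|^2+\|\Phi\|^2+\sum_i\|\psi^i\|^2\Big)dt\le C\big(\E\|\phi_T\|^2+\cR\big).
\end{equation}
For homogeneous solutions, It\^o's formula and Gronwall's lemma also give
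\begin{equation}\label{Lone}
\big(\E\|\psi^i(t)\|^2\big)^{1/2}\le\frac C{\beta_i}\int_0^t\big(\E\|\phi(t')\|^2\big)^{1/2}dt'.
\end{equation}

\begin{lm}\label{lmdual}
A weight $\rho$ is admissible if and only if all homogeneous solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
\E\|\phi(0)\|^2+\sum_i\E\int_0^T\!\!\int_{\cO_{i,d}}\rho^{-2}|\psi^i|^2\,dx\,dt\le C\,\E\int_0^T\big(\|\one_{\cO}\phi\|^2+\|\Phi\|^2\big)dt.
\end{equation}
If \eqref{obs} holds without the term $\|\one_{\cO}\phi\|^2$, one may take $u_1=0$.
\end{lm}

\begin{proof}
It\^o's formula for $\langle y,\phi\rangle+\sum_i\langle z^i,\psi^i\rangle$ gives
\[
\E\langle y(T),\phi_T\rangle=\E\langle y_0,\phi(0)\rangle+\E\int_0^T\Big(\langle\one_{\cO}u_1,\phi\rangle+\langle u_2,\Phi\rangle+\sum_i\alpha_i\langle\one_{\cO_{i,d}}y_{i,d},\psi^i\rangle\Big)dt.
\]
Write $y(T)=\mathcal T_1(u_1,u_2)+\mathcal T_2(y_0,\rho y_{1,d},\rho y_{2,d})$, with $\mathcal T_1,\mathcal T_2$ bounded and linear. Admissibility means that the range of $\mathcal T_2$ lies in that of $\mathcal T_1$. By Douglas' lemma \cite{Dou}, this is equivalent to $|\mathcal T_2^*\phi_T|\le C|\mathcal T_1^*\phi_T|$, which is \eqref{obs}. For the last assertion, restrict $\mathcal T_1$ to $u_1=0$.
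\end{proof}

\subsection{A test for admissibility}
Assume \eqref{ball}, say with $i=1$. An open set either misses $\cB$ or contains a smaller ball inside $\cB$. After shrinking $\cB$, we may therefore assume that $\overline\cB\subset G$ and that the functions $\alpha_i\one_{\cO_{i,d}}$ and $\beta_i^{-1}\one_{\cO_i}$ take constant values $\widehat\alpha_i$ and $\gamma_i$ on $\cB$, for $i=1,2$. Note that $\gamma_1>0$. We put the origin at the center of $\cB$.

A \emph{test solution} is a solution of \eqref{adj}, with any sources, such that $\Phi=0$ and $\phi,\psi^1,\psi^2$ are supported in $\cB$.

\begin{lm}\label{lmtest}
Let $\rho$ be admissible. There is $C$ such that, for every test solution and every $0<\tau<T/2$,
\[
\E\int_0^{T-2\tau}\|\phi\|^2dt\le C\,\tau^{-2}\rho(T-\tau)^2\,\cR.
\]
\end{lm}

\begin{proof}
Subtract the solution of \eqref{adj} that has the same sources and zero terminal datum. The difference is homogeneous. By \eqref{stab} and $\cB\cap\cO=\emptyset$, the right-hand side of \eqref{obs} for this difference is at most $C\cR$. Since $\cB\subset\cO_{1,d}$, inequalities \eqref{obs} and \eqref{stab} yield
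\[
Y:=\E\int_0^{T-\tau}\|\psi^1\|^2dt\le C\rho(T-\tau)^2\cR.
\]
Let $\chi$ equal $1$ on $[0,T-2\tau]$, equal $0$ on $[T-\tau,T]$, and be affine in between. Set $X=\E\int_0^T\chi^2\|\phi\|^2dt$. The forward energy estimate reads $\E\int_0^t\|\psi^i\|_1^2\le C\,\E\int_0^t\|\phi\|^2+C\cR$. Integrating it against $-(\chi^2)'(t)\,dt$ gives
\[
\E\int_0^T\chi^2\|\psi^i\|_1^2\,dt\le C(X+\cR).
\]
Because $\Phi=0$,
\[
\frac d{dt}\E\langle\phi,\psi^1\rangle=\gamma_1\E\|\phi\|^2+\E\Big\langle\sum_i\widehat\alpha_i\psi^i+f,\psi^1\Big\rangle+\E\langle\phi,f_1\rangle.
\]
Multiply by $\chi^2$ and integrate, using $\psi^1(0)=0$. We obtain
\[
\gamma_1X\le2\tau^{-1}\sqrt{XY}+C\sqrt{X+\cR}\,\big(\sqrt Y+\sqrt{\cR}\big).
\]
Hence $X\le C(\tau^{-2}Y+\cR)$. As $\rho\ge\rho(0)>0$, the lemma follows.
\end{proof}

\section{Lower bounds for the weight}\label{sec3}

We construct test solutions that are much larger than their sources. The constraint $\Phi=0$ amounts to solving the equation for $\phi$ forward in time, which is ill posed. The regularity of the coefficients decides how accurately this can be done. In this section $\rho$ is admissible.

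\subsection{Gevrey coefficients}

\begin{proof}[Proof of Theorem \ref{thlow}(a)]
For $U=(\phi,\psi^1,\psi^2)$ supported in $\cB$ and $\Phi=0$, the homogeneous equations in \eqref{adj} take the form
\[
dU=\mathcal AU\,dt+\mathcal CU\,dW.
\]
Here $\mathcal A$ and $\mathcal C$ are matrix differential operators of orders two and one, and the first row of $\mathcal C$ is zero. Their coefficients are of class $\mathcal G^\sigma$ on $\cB$, with a common constant $K$.

\emph{Step 1: a truncated Picard series.} Let $n$ be a large integer. By \cite[Theorem 1.4.2]{Hor} there is $\zeta_n\in C_c^\infty(\cB)$ with $0\le\zeta_n\le1$, $\zeta_n=1$ on $\frac12\cB$, and $|\partial^\iota\zeta_n|\le(K_1n)^{|\iota|}$ for $|\iota|\le4n$. The constant $K_1$ does not depend on $n$. Put
\[
M=\max\{K_1,\,2\cdot4^\sigma K\}\,n^\sigma,\qquad \mathfrak n_j(V)=\max_{|\iota|\le j}M^{-|\iota|}\big(\E\|\partial^\iota V\|^2\big)^{1/2}.
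\]
We have $\binom jl(l!)^\sigma\le j^{\sigma l}$. Thus, for any coefficient $a$ of $\mathcal A$ or $\mathcal C$ and $j\le4n$, Leibniz' rule gives
\[
\mathfrak n_j(aV)\le K\sum_{l=0}^j\Big(\frac{Kj^\sigma}M\Big)^l\,\mathfrak n_j(V)\le2K\,\mathfrak n_j(V).
\]
Consequently there is $C_0$, independent of $n$, such that
\begin{equation}\label{opbound}
\mathfrak n_{j-2}(\mathcal AV)\le C_0M^2\,\mathfrak n_j(V),\qquad\mathfrak n_{j-2}(\mathcal CV)\le C_0M\,\mathfrak n_j(V),\qquad2\le j\le4n.
\end{equation}
Fix $\ell$ with $C_0/\ell+C_0/\sqrt{2\ell}\le1/64$. Define $s$ by $e^{\ell M^2s}=2^n$ and let $t_0=T-s$. Thus $s$ is a constant multiple of $n^{1-2\sigma}$. For $t\in[t_0,T]$, set
\[
U_0=(\zeta_n\cos(Mx_1),0,0),\qquad U_{k+1}(t)=\int_{t_0}^t\mathcal AU_k\,dt'+\int_{t_0}^t\mathcal CU_k\,dW.
\]
These processes are adapted, smooth in $x$ and supported in $\cB$. We have $\mathfrak n_{4n}(U_0)\le C\,16^n$. By \eqref{opbound}, It\^o's isometry and induction,
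\[
\mathfrak n_{4n-2k}(U_k(t))\le C\,16^n\,64^{-k}e^{\ell M^2(t-t_0)},\qquad0\le k\le n.
\]
In particular $\mathfrak n_2(U_n(t))\le C2^{-n}$.

Let $U=\sum_{k=0}^nU_k$ on $[t_0,T]$ and $U=U_0$ on $[0,t_0]$. On $(t_0,T)$,
\[
dU=(\mathcal AU-\mathcal AU_n)\,dt+(\mathcal CU-\mathcal CU_n)\,dW.
\]
So $U$ is a test solution. At each time in $(t_0,T)$, its sources have $L^2(\Omega\times G)$ norm at most $CM^22^{-n}=o(1)$. On $(0,t_0)$ they have norm at most $CM^2$. Hence
\begin{equation}\label{resG}
\cR\le CM^4.
\end{equation}

\emph{Step 2: growth of $\phi$.} Put $m=\E\|\phi\|^2$ and $\cN=\E\|\phi\|_1^2/m$. Since $\zeta_n=1$ on $\frac12\cB$, we have $m(t_0)\ge c$ and $\cN(t_0)\ge4c_1M^2$, with $c,c_1>0$ independent of $n$. On $(t_0,T)$,
\[
\partial_t\phi=A\phi+g,\qquad g=-a_1\phi+\nabla\cdot(\phi B_1)+\sum_i\widehat\alpha_i\psi^i+f.
\]
As long as $m>0$, it follows that $m'=2\cN m+2\E\langle g,\phi\rangle$ and
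\[
m\,\cN'=2\E\|(A-\cN)\phi\|^2+2\E\langle g,(A-\cN)\phi\rangle\ge-\tfrac12\E\|g\|^2.
\]
Let $[t_0,t_*]\subset[t_0,T]$ be the largest interval on which
\[
\cN(t)\ge c_1M^2\qquad\text{and}\qquad m(t)\ge\tfrac12\max_{[t_0,t]}m.
\]
On this interval the forward energy estimate gives $\E\|\psi^i(t)\|^2\le C\int_{t_0}^tm+o(1)\le Cm(t)$. Therefore $\E\|g\|^2\le C\cN m$. For large $n$ we deduce
\[
\cN'\ge-C\cN,\qquad m'\ge(2\cN-C\sqrt{\cN})\,m\ge\cN m.
\]
Since $s\to0$, this shows that $\cN\ge2c_1M^2$ and that $m$ increases on $[t_0,t_*]$. By continuity $t_*=T$, and $m(t)\ge c\,e^{c_1M^2(t-t_0)}$ on $[t_0,T]$.

\emph{Step 3: conclusion.} Apply Lemma \ref{lmtest} with $\tau=s/8$, and use \eqref{resG}:
\[
\rho(T-s/8)^2\ge c\,s^3M^{-4}e^{c_1M^2s/2}.
\]
Since $M^2s=n\log2/\ell$, there are $c_2,c_3>0$ with $\rho(T-c_2n^{1-2\sigma})\ge e^{c_3n}$ for all large $n$. The assertion follows because $\rho$ is nondecreasing.
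\end{proof}

\subsection{H\"older coefficients}
Here we solve forward only for frequencies up to slightly above that of the initial wave packet. The remaining frequencies are left in the source.

\begin{proof}[Proof of Theorem \ref{thlow}(b)]
After shrinking $\cB$ and using a cutoff, we may regard the restrictions of $a_1,a_2$ to $\cB$ as restrictions of coefficients of class $C^\mu$, $C^\nu$ on $\R^N$. We keep the same names for these. In Steps 1--3, norms are taken on $\R^N$.

Let $r=2p_*=\min\{\mu-1,\nu+2\}$ and $b=r+5$. Fix $0<\delta<1/(7b)$. Constants may depend on $\delta$, but not on the large parameter $\lambda$. Define $s$ by $e^{\lambda^2s}=\lambda^b$, and put $t_0=T-s$ and $\kappa=(1+3\delta)^2\lambda^2$. Then
\begin{equation}\label{kappa}
e^{\kappa s}\le\lambda^{b+7b\delta}.
\end{equation}

\emph{Step 1: a system with a frequency cutoff.} Let $\vartheta\in C_c^\infty(\R^N;[0,1])$ be even, equal to $1$ on $\{|\xi|\le1+\delta\}$ and supported in $\{|\xi|\le1+2\delta\}$. Let $\Theta$ be the Fourier multiplier $\vartheta(D/\lambda)$. Take a real Schwartz function $\eta$ with $\|\eta\|^2=2$ and spectrum in the unit ball, and set
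\[
e_\lambda(x)=\lambda^{N/4}\eta(\lambda^{1/2}x)\cos(\lambda x_1).
\]
For large $\lambda$ we have $\|e_\lambda\|=1$, and $\big||\xi|-\lambda\big|\le\lambda^{1/2}$ on the spectrum of $e_\lambda$. On $(t_0,T)\times\R^N$, solve
\begin{equation}\label{cut}
\begin{cases}
\partial_t\varphi=-\Delta\varphi+\Theta F,\qquad F=-a_1\varphi+\sum_i\widehat\alpha_iw^i,&\varphi(t_0)=e_\lambda,\\
dw^i=(\Delta w^i+a_1w^i+\gamma_i\varphi)\,dt+a_2w^i\,dW,&w^i(t_0)=0.
\end{cases}
\end{equation}
We seek $\varphi$ with spectrum in $\{|\xi|\le(1+2\delta)\lambda\}$. On this subspace $\Delta$ has norm at most $\kappa-2\delta\lambda^2$, so \eqref{cut} is a well-posed forward system.

Write $|V|_*^2=\E\int_{t_0}^Te^{-2\kappa(t-t_0)}\|V\|^2dt$. The energy identity gives the following two estimates. If $\partial_tv=-\Delta v+F_0$ in the above subspace, then
\begin{equation}\label{e1}
|v|_*\le C\lambda^{-1}\big(\E\|v(t_0)\|^2\big)^{1/2}+C\lambda^{-2}|F_0|_*.
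\end{equation}
If $dv=(\Delta v+F_0)\,dt+H\,dW$ and $v(t_0)=0$, then
\begin{equation}\label{e2}
|v|_*\le C\lambda^{-2}|F_0|_*+C\lambda^{-1}|H|_*.
\end{equation}
We apply them to \eqref{cut} and absorb the lower order terms. For large $\lambda$,
\begin{equation}\label{size}
|\varphi|_*\le C\lambda^{-1},\qquad|w^i|_*\le C\lambda^{-3},\qquad\big|\varphi-e^{-(t-t_0)\Delta}e_\lambda\big|_*\le C\lambda^{-3}.
\end{equation}
Since $\lambda^{3/2}s\to0$, we have $\|e^{-(t-t_0)\Delta}e_\lambda\|\ge c\lambda^b$ for $T-3\lambda^{-2}\le t\le T$. By \eqref{kappa} and \eqref{size},
\begin{equation}\label{big}
\Big(\E\int_{T-3\lambda^{-2}}^{T-2\lambda^{-2}}\|\varphi\|^2dt\Big)^{1/2}\ge c\lambda^{b-1}-C\lambda^{b+7b\delta-3}\ge c'\lambda^{r+4}.
\end{equation}

\emph{Step 2: the discarded frequencies.} Fix an integer $n\ge r+2$ and put $L=\delta\lambda/(n+1)$. For $0\le j\le n$, let $Q_j$ be the Fourier projection onto $\{|\xi|\ge\lambda+(j+1)L\}$. Then $Q_je_\lambda=0$ and $1-\Theta=(1-\Theta)Q_n$.

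By Jackson's estimate, a function $a\in C^\theta(\R^N)$ is the sum of a bounded function with spectrum in $\{|\xi|\le L\}$ and a remainder of sup norm at most $CL^{-\theta}$. This is trivially true for $\theta=0$ as well. Hence
\begin{equation}\label{jack}
\|Q_{j+1}(av)\|\le C\|Q_jv\|+C\lambda^{-\theta}\|v\|.
\end{equation}
Let $X_j=|Q_j\varphi|_*+\sum_i|Q_jw^i|_*$. Apply $Q_{j+1}$ to \eqref{cut} and use \eqref{e1}, \eqref{e2}, \eqref{size} and \eqref{jack}:
\[
X_{j+1}\le C\lambda^{-1}X_j+C\lambda^{-\mu-3}+C\lambda^{-\nu-4}\le C\lambda^{-1}X_j+C\lambda^{-r-2}.
\]
As $X_0\le C\lambda^{-1}$, we get $X_{n-1}\le C\lambda^{-r-2}$. One more use of \eqref{jack} gives
\[
|Q_nF|_*\le CX_{n-1}+C\lambda^{-\mu-1}\le C\lambda^{-r-2}.
\]
Passing to $H^{-1}$ gains a factor $\lambda^{-1}$. With \eqref{kappa}, we conclude that
\begin{equation}\label{resH}
\Big(\E\int_{t_0}^T\|(1-\Theta)F\|_{H^{-1}(\R^N)}^2\,dt\Big)^{1/2}\le C\lambda^{b+7b\delta-r-3}=C\lambda^{2+7b\delta}.
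\end{equation}

\emph{Step 3: localization.} For $q\ge1$ let $\pi_q(x)=(1+\lambda|x|^2)^{q/2}$. Then
\[
\pi_q(x)\le\pi_q(x')\,(1+\lambda^{1/2}|x-x'|)^q,\qquad|\nabla\pi_q|\le q\lambda^{1/2}\pi_q.
\]
Let $\vartheta_1\in C_c^\infty$, and let $k$ be the convolution kernel of $\vartheta_1(D)$. The norm of $\vartheta_1(D/\lambda)$ on $L^2(\pi_q^2dx)$ is at most $\int|k(z)|(1+\lambda^{-1/2}|z|)^q\,dz$. This is at most $2\|k\|_{L^1}$ once $\lambda\ge\lambda(q)$. The operator $\Theta$ has this form, and so do $\lambda^{-2}\Delta$ and $\lambda^{-1}\nabla$ when they act on $\varphi$.

Put $Y=\E\|\pi_q\varphi\|^2+\sum_i\E\|\pi_qw^i\|^2$. For $\lambda\ge\lambda(q)$, It\^o's formula gives
\[
Y'+\sum_i\E\|\pi_q\nabla w^i\|^2\le C_1\lambda^2Y,\qquad\E\|\pi_q\nabla\varphi\|^2\le C_1\lambda^2Y,
\]
with $C_1$ \emph{independent of $q$}. The computation is justified by first using the bounded weights $\min\{\pi_q,j\}$, which obey the same two inequalities, and letting $j\to\infty$.

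Since $Y(t_0)\le C_q$, we obtain $Y\le C_q\lambda^{C_1b}$ on $[t_0,T]$. The time integrals of the two gradient terms obey a bound of the same form. Outside $\frac12\cB$ we have $\pi_q^2\ge c_q\lambda^q$. Fixing $q\ge C_1b$, we find
\begin{equation}\label{tail}
\E\int_{t_0}^T\!\!\int_{\R^N\setminus\frac12\cB}\Big(|\varphi|^2+|\nabla\varphi|^2+\sum_i\big(|w^i|^2+|\nabla w^i|^2\big)\Big)dx\,dt\le C.
\end{equation}

\emph{Step 4: conclusion.} Fix $\zeta\in C_c^\infty(\cB)$ equal to $1$ on $\frac12\cB$. Let $(\phi,\psi^1,\psi^2)$ equal $\zeta\,(\varphi,w^1,w^2)$ on $[t_0,T]$ and $(\zeta e_\lambda,0,0)$ on $[0,t_0]$. This is a test solution. On $(0,t_0)$ its sources have norm $O(\lambda^2)$. On $(t_0,T)$ they are
\[
f=[\Delta,\zeta]\varphi-\zeta(1-\Theta)F,\qquad f_i=-[\Delta,\zeta]w^i,\qquad g_i=0.
\]
By \eqref{resH} and \eqref{tail}, $\cR^{1/2}\le C\lambda^{2+7b\delta}$. By \eqref{tail}, the bound \eqref{big} also holds for $\phi$, with a smaller constant. Lemma \ref{lmtest} with $\tau=\lambda^{-2}$ now gives
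\[
\rho(T-\lambda^{-2})\ge c\,\lambda^{r-7b\delta}\qquad\text{for all large }\lambda.
\]
Given $p<p_*$, it remains to choose $\delta$ so small that $r-7b\delta>2p$.
\end{proof}

\section{Null controllability results}\label{sec4}

In this section $B_1=B_2=0$, $(\phi,\Phi,\psi^1,\psi^2)$ is a homogeneous solution of \eqref{adj}, and
\[
\cE=\E\int_0^T\|\Phi\|^2dt.
\]
We shall bound the left-hand side of \eqref{obs} by $C\cE$. Constants do not depend on the solution or on the index $k$ below.

\subsection{Preliminaries}
Let $t_k=T(1-2^{-k})$ and $I_k=[t_k,t_{k+1})$. Let $\tau_k=T2^{-k-1}$ be the length of $I_k$, and $I_k'$ its middle half. To $I_k$ we attach the least frequency $\lambda_k\in\{2,4,8,\dots\}$ such that
\begin{equation}\label{freq}
\lambda_k\ge40\,\tau_k^{-\sigma/(2\sigma-1)}\quad\text{(Gevrey case)},\qquad\lambda_k\ge k\,\tau_k^{-1/2}\quad\text{(H\"older cases)}.
\end{equation}
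When $k$ is fixed we write $\lambda=\lambda_k$. We denote by $\Pi$ the spectral projection of $A$ onto $[0,\lambda^2]$, and put $\Pp=1-\Pi$. We also set
\[
\varpi(t)=e^{-\lambda^2\operatorname{dist}(t,I_k')},\qquad\delta_k=e^{-\lambda_k^2\tau_k/4},\qquad[V]_j^2=\E\int_{I_k}\varpi\,\|V\|_j^2\,dt,\qquad[V]=[V]_0.
\]
Thus $|\varpi'|\le\lambda^2\varpi$, and $\varpi=\delta_k$ at both ends of $I_k$.

\begin{lm}\label{lmhigh}
Let $\Lambda=(A^2+\gamma)^{1/2}$ with $0\le\gamma\le1$, and let $v=\Pp v$ on $I_k$.
\begin{enumerate}[(i)]
\item If $dv=(\Lambda v+F)\,dt+H\,dW$, then
\[
\lambda^2[v]^2+[H]^2\le C\big(\delta_k\E\|v(t_{k+1})\|^2+\lambda^{-2}[F]^2\big).
\]
\item If $dv=(-\Lambda v+F)\,dt+H\,dW$ and $j\in\{0,-2\}$, then
\[
[v]_{j+1}^2\le C\big(\delta_k\E\|v(t_k)\|_j^2+[F]_{j-1}^2+[H]_j^2\big).
\]
\end{enumerate}
\end{lm}

\begin{proof}
On the range of $\Pp$ we have $\Lambda\ge A\ge\lambda^2$. It\^o's formula and Young's inequality give, in the two cases,
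\begin{align*}
\big(\varpi\,\E\|v\|^2\big)'&\ge\varpi\,\E\big(\tfrac12\lambda^2\|v\|^2+\|H\|^2-2\lambda^{-2}\|F\|^2\big),\\
\big(\varpi\,\E\|v\|_j^2\big)'&\le\varpi\,\E\big(-\tfrac12\|v\|_{j+1}^2+2\|F\|_{j-1}^2+\|H\|_j^2\big).
\end{align*}
Integrate over $I_k$.
\end{proof}

\begin{lm}\label{lmosc}
Let $M\ge8\lambda$, $\theta\in\R$ and $e(x)=\cos(Mx_1+\theta)$. If $u=\Pi u$, then
\[
\|eu\|_j\le4M^j\|u\|\quad(j=0,1,2),\qquad\|\Pp(eu)\|\ge\tfrac12\|u\|.
\]
\end{lm}

\begin{proof}
We have $eu\in H^2\cap H_0^1$ and $\|u\|_j\le\lambda^j\|u\|$, so the first bound follows from Leibniz' rule. For $v=\Pi v$, an integration by parts in $x_1$ gives $|\langle eu,v\rangle|\le2(\lambda/M)\|u\|\|v\|$. Hence $\|\Pi(eu)\|^2\le\frac1{16}\|u\|^2$. The same argument, applied to $2e^2-1=\cos(2Mx_1+2\theta)$, gives $\|eu\|^2\ge\frac7{16}\|u\|^2$. Subtracting proves the second bound.
\end{proof}

Finally, under \eqref{global} the adjoint system can be diagonalized. Set
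\[
h=\sum_i\alpha_i\psi^i,\qquad\gamma=\sum_i\frac{\alpha_i}{\beta_i}\in(0,1],\qquad\Lambda=(A^2+\gamma)^{1/2},\qquad P=(A+\Lambda)^{-1},\qquad\varphi=\phi+Ph.
\]
We have $A+\gamma P=\Lambda$ and $1-AP=\Lambda P$. Moreover $\|Pv\|$ is equivalent to $\|v\|_{-2}$, uniformly in $\gamma$. From \eqref{adj},
\begin{equation}\label{diag}
\begin{aligned}
d\varphi&=\big[\Lambda\varphi-a_1\varphi+a_1Ph+P(a_1h)-a_2\Phi\big]dt+\big[\Phi+P(a_2h)\big]dW,\\
dh&=\big[-\Lambda h+a_1h+\gamma\varphi\big]dt+a_2h\,dW,\qquad h(0)=0.
\end{aligned}
\end{equation}

\subsection{An oscillating noise coefficient}

\begin{proof}[Proof of Theorem \ref{thnoise}]
Let $\epsilon(\lambda)=\exp(-\lambda^{1/\sigma})$ in case (a), and $\epsilon(\lambda)=\lambda^{-\nu}(\log_2\lambda)^{-2}$ in case (b). On a general domain take
\begin{equation}\label{ex1}
a_2(t,x)=\epsilon(\lambda_k)\cos(8\lambda_kx_1),\qquad t\in I_k.
\end{equation}
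On $G=(0,\pi)$ we may take instead
\begin{equation}\label{ex2}
a_2(x)=\sum_{j\ge1}\epsilon(2^j)\cos(2^{j+3}x).
\end{equation}
Both have the required regularity. In case (b) this holds because $\sum_j2^{\nu j}\epsilon(2^j)<\infty$. In case (a) it follows from $\lambda^l\exp(-\lambda^{1/\sigma}/2)\le(2\sigma)^{\sigma l}(l!)^\sigma$.

\emph{Step 1: an uncertainty inequality.} Write $\epsilon=\epsilon(\lambda_k)$. We claim that, for $t\in I_k$ and every $g\in L^2(G)$,
\begin{equation}\label{unc}
\|g\|\le C\epsilon^{-1}\lambda^2\big(\|\Pp(a_2g)\|_{-2}+\|\Pp g\|_{-1}\big)+C\|\Pp g\|.
\end{equation}
Let $u=\Pi g$ and $w=\Pp(\cos(8\lambda x_1)\,u)$. For both coefficients,
\[
\langle a_2u,w\rangle=\epsilon\|w\|^2.
\]
This is clear for \eqref{ex1}. For \eqref{ex2}, the sine frequencies of $w$ lie in $[7\lambda,9\lambda]$. Those of $\cos(2^{j+3}x)\,u$ are at most $5\lambda$ if $2^j<\lambda$, and at least $15\lambda$ if $2^j>\lambda$. So only the term $2^j=\lambda$ contributes. By Lemma \ref{lmosc},
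\[
\tfrac14\epsilon\|u\|^2\le\langle\Pp(a_2g),w\rangle-\langle\Pp g,a_2w\rangle,\qquad\|w\|_j\le C\lambda^j\|u\|\quad(j=0,1,2).
\]
We can split $a_2=a'+a''$ with $|a'|\le C$, $|\nabla a'|\le C\lambda$ and $|a''|\le C\epsilon$. Indeed, take $a'=0$ for \eqref{ex1}, and the sum of the terms with $2^j\le\lambda$ for \eqref{ex2}. Then
\[
|\langle\Pp g,a_2w\rangle|\le C\big(\lambda\|\Pp g\|_{-1}+\epsilon\|\Pp g\|\big)\|u\|,
\]
and \eqref{unc} follows. From now on we use only \eqref{unc} and the boundedness of $a_2$. Both persist, with other constants, when $a_2$ is multiplied by a number in $(0,1]$.

\emph{Step 2: $\Phi$ observes $h$.} Let $m(t)=\E\|\varphi(t)\|^2$, and put
\begin{equation}\label{mk}
m_k=\max_{[0,t_k]}m,\qquad\cD_k=\cE+\delta_km_{k+1}.
\end{equation}
We use \eqref{diag} with $a_1=0$. Since $\Lambda\ge c>0$, It\^o's formula gives
\begin{equation}\label{mono}
m(t)\le m(t')+C\cE\quad(t\le t'),\qquad\E\|h(t)\|^2\le C\int_0^tm.
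\end{equation}
Lemma \ref{lmhigh}(i), applied to $\Pp\varphi$, bounds $[\Pp\varphi]^2$ and $[\Pp(\Phi+P(a_2h))]^2$ by $C\cD_k$. Therefore
\[
[\Pp\varphi]^2+[\Pp(a_2h)]_{-2}^2\le C\cD_k.
\]
By \eqref{mono}, $\delta_k\E\|h(t_k)\|^2\le C\cD_k$. Lemma \ref{lmhigh}(ii), applied to $\Pp h$ with $j=-2$ and with $j=0$, then gives
\[
[\Pp h]_{-1}^2\le C\cD_k,\qquad\lambda^2[\Pp h]^2\le C\cD_k+C[h]^2.
\]
Inserting these bounds into \eqref{unc}, we find $[h]^2\le C\epsilon^{-2}\lambda^4\cD_k+C\lambda^{-2}[h]^2$. Thus, for large $k$,
\begin{equation}\label{hobs}
[h]^2\le C\epsilon^{-2}\lambda^4\cD_k.
\end{equation}

\emph{Step 3: $h$ observes $\varphi$.} In It\^o's formula for $\langle h,\varphi\rangle$, the terms containing $\Lambda$ cancel, and so do those containing $\Phi$. We are left with
\[
\frac d{dt}\E\langle h,\varphi\rangle=\gamma m+\E\langle a_2h,P(a_2h)\rangle\ge\gamma m.
\]
Let $\chi$ be the tent function of height one supported in $I_k'$. Multiplying by $\chi^2$ and integrating gives
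\[
\gamma\int\chi^2m\le8\tau_k^{-1}[h]\Big(\int\chi^2m\Big)^{1/2}.
\]
Since $\int\chi^2=\tau_k/6$, we deduce from \eqref{mono} and \eqref{hobs} that, for large $k$,
\begin{equation}\label{rec}
m_k\le\Gamma_k(\cE+\delta_km_{k+1}),\qquad\Gamma_k:=C\tau_k^{-3}\lambda_k^4\,\epsilon(\lambda_k)^{-2}\ge1.
\end{equation}

\emph{Step 4: iteration.} In case (a), put $\theta=1/(2\sigma-1)$. For large $k$, \eqref{freq} gives $\lambda_{k+1}^{1/\sigma}\le160\,\tau_k^{-\theta}$, and so
\[
\Gamma_{k+1}\le\exp(360\,\tau_k^{-\theta}),\qquad\delta_k\le\exp(-400\,\tau_k^{-\theta}).
\]
In case (b), $\Gamma_k\le Ck^C\tau_k^{-5-\nu}$ and $\delta_k\le e^{-k^2/4}$. In both cases there is $k_0$ such that \eqref{rec} and $\delta_k\Gamma_{k+1}\le\frac12$ hold for $k\ge k_0$.

The number $S=\sup_{k\ge k_0}m_k/\Gamma_k$ is finite because $m$ is bounded. By \eqref{rec}, $S\le\cE+S/2$. Hence $m_k\le2\Gamma_k\cE$ for $k\ge k_0$. As $\phi=\varphi-Ph$, inequality \eqref{mono} yields
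\[
\E\|\phi(t)\|^2\le C\,\Gamma_k\,\cE\qquad\text{for }t\le t_k,\ k\ge k_0.
\]
In particular $\E\|\phi(0)\|^2\le C\cE$.

In case (a), \eqref{Lone} now gives $\E\|\psi^i(t)\|^2\le C\exp(720(T-t)^{-\theta})\,\cE$. In case (b) we have $\E\|\phi(t)\|^2\le C_\eta(T-t)^{-5-\nu-\eta}\cE$ for every $\eta>0$, and \eqref{Lone} gives
\[
\E\|\psi^i(t)\|^2\le C_\eta(T-t)^{-3-\nu-\eta}\cE.
\]
The product of this bound with $(T-t)^{2p}$ is integrable if $p>1+\nu/2$ and $\eta$ is small. In both cases Lemma \ref{lmdual} completes the proof.
\end{proof}

\subsection{A potential carried by the Brownian motion}

\begin{proof}[Proof of Theorem \ref{thpot}]
Use the second choice in \eqref{freq}, so that $\lambda_k\simeq(k+1)2^{k/2}$ and $\delta_k\le e^{-k^2/4}$. With a constant $K\ge8$ to be fixed in Step 1, define
\[
a_1(t,x)=\epsilon_k\cos\big(M_k(x_1+W(t))\big)\quad(t\in I_k),\qquad\epsilon_k=\lambda_k^{-\mu},\quad M_k=K\lambda_k.
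\]
This potential is adapted, bounded by $1$, and of class $C^\mu$. Let $\beta=\min\{\beta_1,\beta_2\}$. Constants in this proof do not depend on $\beta$.

If $\mu<2$, we put $\varphi=\phi$, $\Lambda=A$ and $g=\sum_i\alpha_i\one_{\cO_{i,d}}\psi^i$. If $\mu\ge2$, we use \eqref{diag} and put $g=a_1Ph+P(a_1h)$. In both cases
\begin{equation}\label{poteq}
d\varphi=(\Lambda\varphi-a_1\varphi+g)\,dt+\Phi\,dW.
\end{equation}
Let $m=\E\|\varphi\|^2$ and $\cI(t)=\int_0^t\sqrt m$, and define $m_k$, $\cD_k$ by \eqref{mk}. For $t\in I_k$ we have
\begin{equation}\label{gsmall}
\big(\E\|\psi^i(t)\|^2\big)^{1/2}\le\frac C\beta\,\cI(t),\qquad\big(\E\|g(t)\|^2\big)^{1/2}\le\frac C\beta\min\Big\{1,\frac{\epsilon_k}{\tau_k}\Big\}\,\cI(t).
\end{equation}
For $\mu<2$ this follows from \eqref{Lone}, since $\epsilon_k/\tau_k\ge c$. For $\mu\ge2$, the second equation in \eqref{diag} gives $(\E\|h\|^2)^{1/2}\le C\beta^{-1}\cI$. We then use $\|g\|\le C\epsilon_k\|h\|$, $\phi=\varphi-Ph$ and \eqref{Lone}.

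\emph{Step 1: $\Phi$ observes $\varphi$.} Fix a large $k$ and drop it from $\epsilon_k$ and $M_k$. In this step, until $K$ is chosen, constants do not depend on $K$. Let
\[
e=\cos(M(x_1+W)),\qquad\tilde e=\sin(M(x_1+W)),\qquad\text{so that}\quad de=-\tfrac12M^2e\,dt-M\tilde e\,dW.
\]
The low-frequency part $u=\Pi\varphi$ satisfies $du=\dot u\,dt+\Pi\Phi\,dW$, where
\[
\dot u=\Lambda u-\epsilon\Pi(e\varphi)+\Pi g,\qquad\|\dot u\|\le C\lambda^2\|\varphi\|+\|g\|.
\]
We subtract from $\Pp\varphi$ the oscillation that $u$ forces on it. Set
\[
R=(\Lambda+\tfrac12M^2)^{-1},\qquad v=\Pp\varphi-\epsilon R\,\Pp(eu).
\]
Since $R$ has norm at most $2M^{-2}$,
\begin{equation}\label{vclose}
\|v-\Pp\varphi\|\le2M^{-2}\|\varphi\|.
\end{equation}
By the product rule,
\[
d(eu)=\big[-\tfrac12M^2eu+e\dot u-M\tilde e\,\Pi\Phi\big]dt+\big[e\,\Pi\Phi-M\tilde eu\big]dW.
\]
In the equation for $v$, the terms in $\Pp(eu)$ cancel because $(\Lambda+\frac12M^2)R=1$. We obtain $dv=(\Lambda v+F)\,dt+H\,dW$, with
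\begin{align*}
F&=-\epsilon\Pp(e\,\Pp\varphi)+\Pp g-\epsilon R\,\Pp\big(e\dot u-M\tilde e\,\Pi\Phi\big),\\
H&=\Pp\Phi-\epsilon R\,\Pp(e\,\Pi\Phi)+\epsilon MR\,\Pp(\tilde eu).
\end{align*}
From \eqref{vclose} and $M=K\lambda$,
\begin{equation}\label{Fbound}
\|F\|\le\|v\|+C\epsilon K^{-2}\|\varphi\|+C\|g\|+C\|\Phi\|.
\end{equation}
Let $w=\Pp(\tilde eu)$. Lemma \ref{lmosc}, applied pathwise, gives
\[
\tfrac14\|u\|^2\le\|w\|^2\le\|Rw\|\,\|R^{-1}w\|\le CM^2\|Rw\|\,\|u\|.
\]
Hence $\epsilon M^{-1}\|u\|\le C(\|H\|+\|\Phi\|)$. Together with \eqref{vclose}, this yields
\begin{equation}\label{Hbound}
\epsilon M^{-1}\|\varphi\|\le C\big(\|H\|+\|\Phi\|+\|v\|\big).
\end{equation}
Apply Lemma \ref{lmhigh}(i) to $v$ and use \eqref{Fbound}. For large $k$ the term $\lambda^{-2}[v]^2$ is absorbed. With \eqref{Hbound} and $\lambda^{-2}K^{-4}=K^{-2}M^{-2}$, we get
\[
\epsilon^2M^{-2}[\varphi]^2\le C\cD_k+CK^{-2}\epsilon^2M^{-2}[\varphi]^2+C\lambda^{-2}[g]^2.
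\]
We now fix $K$ so that $CK^{-2}\le\frac12$. Then, for all large $k$,
\begin{equation}\label{phiobs}
[\varphi]^2\le C\epsilon_k^{-2}\big(\lambda_k^2\cD_k+[g]^2\big).
\end{equation}

\emph{Step 2: iteration.} Put
\[
\Gamma_k=\tau_k^{-1}\lambda_k^{2+2\mu},\qquad S=\sup_{k\ge0}m_k/\Gamma_k<\infty.
\]
The numbers $\tau_k\Gamma_k^{1/2}\simeq(k+1)^{1+\mu}2^{k\mu/2}$ grow geometrically, and $\Gamma_{k+1}\simeq\Gamma_k$. Therefore
\begin{equation}\label{Ibound}
\cI(t_{k+1})\le\sum_{j\le k}\tau_j\sqrt{m_{j+1}}\le C\tau_k\sqrt{\Gamma_kS}.
\end{equation}
By \eqref{poteq} we have $m'\ge-3m-\E\|g\|^2$. So $m(t)\le Cm(t')+C\sup_{[0,t']}\E\|g\|^2$ for $t\le t'$. Averaging over $t'\in I_k'$ gives
\[
m_k\le C\tau_k^{-1}[\varphi]^2+C\sup_{[0,t_{k+1})}\E\|g\|^2.
\]
Now use \eqref{phiobs}, \eqref{gsmall} and \eqref{Ibound}. For all large $k$,
\[
m_k\le C\Gamma_k\cD_k+C\beta^{-2}\tau_k^{-2}\,\cI(t_{k+1})^2\le C\Gamma_k\Big(\cE+\big(\delta_k\Gamma_{k+1}+\beta^{-2}\big)S\Big).
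\]
Let $k_0$ be large. Since $m_k\le m_{k_0}$ for $k\le k_0$ and $\Gamma_k\ge c$, it follows that
\[
S\le C\,\Gamma_{k_0}\Big(\cE+\big(\sup_{k\ge k_0}\delta_k\Gamma_{k+1}+\beta^{-2}\big)S\Big),
\]
with $C$ independent of $k_0$. The sequence $\Gamma_k$ grows at most exponentially, while $\delta_k\le e^{-k^2/4}$. Hence $\Gamma_{k_0}\sup_{k\ge k_0}\delta_k\Gamma_{k+1}\to0$ as $k_0\to\infty$. Choosing first $k_0$ and then $\beta$ large, we obtain $S\le C\cE$.

Thus $\E\|\phi(0)\|^2=m_0\le C\cE$. Moreover, \eqref{gsmall} and \eqref{Ibound} give
\[
\E\|\psi^i(t)\|^2\le C_\eta(T-t)^{-\mu-\eta}\,\cE\qquad\text{for every }\eta>0.
\]
The product of this bound with $(T-t)^{2p}$ is integrable if $p>(\mu-1)/2$ and $\eta$ is small. Lemma \ref{lmdual} completes the proof.
\end{proof}

\section{Additional comments and some open problems}\label{sec5}

The lower bounds and the examples reflect one mechanism. By duality, the leader $u_2$ observes the martingale integrand $\Phi$. To escape this observation, $\phi$ must nearly solve a backward heat equation forward in time. Analytic coefficients allow this, over a short time $s$, for frequencies of order $1/s$. Oscillating coefficients feed randomness into higher frequencies, and $\Phi$ records it.

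We have not settled the following questions.
\begin{itemize}
\item Our results leave out the endpoint $p=p_*$. They also do not decide whether some Lipschitz potential makes $\rho=1$ admissible under \eqref{ball}.
\item Theorem \ref{thnoise}, and Theorem \ref{thpot} for $\mu\ge2$, rely on \eqref{global} through the diagonalization \eqref{diag}. Theorem \ref{thlow} also applies to small follower regions. For such regions we have shown sharpness only for the exponent $(\mu-1)/2$ with $1<\mu<2$.
\item Gradient terms are allowed on $\cB$ in Theorem \ref{thlow}(a), but not in (b). The exponents attached to H\"older coefficients $B_1$ and $B_2$ remain to be found.
\item In the Gevrey classes we have identified the power of $T-t$ in the exponential, but not the best constant in front of it.
\end{itemize}

\end{document}
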